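# Minimizing Surrogate Sharpness over Deep ReLU Networks: Lower Bounds and Matching Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers search a surrogate fitted to past experiments. Dao et al. (2024) regularize its *sharpness*, the largest change in its mean prediction under a parameter perturbation of norm $\rho$, which they approximate by $\rho$ times a gradient norm $G$. We ask how small these quantities can be for a given predictor $f$. For fully connected ReLU networks with biases and $W$ units in the last hidden layer, and with no input mass on a kink, we prove
$$G^2\ \ge\ 1+2\Phi_W(f)\ \ge\ 1+\frac{2\Lambda(f)}{W},\qquad \Lambda(f)=\min_b\Big(\mathbb E\sqrt{|f-b|}\Big)^2,$$
where $\Phi_W$ is an explicit partition cost. If the predictions have no ties, every such network can be brought down to the first bound, to any accuracy and without changing its function, by rescaling it and adding three hidden layers of widths $1$, $O(W)$ and at most $W+10$. We also treat the sharpness itself at every fixed radius. If the predictions have a bounded density, and the depth and earlier widths are unrestricted, its least value is $\rho+(\rho\Lambda(f)+o(1))/W$. In these settings the least sharpness depends only on the distribution of the predicted values, and not on which designs receive them. The results concern which networks exist, not which ones training finds.

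## 1 Introduction

Many design problems must be solved from a fixed record of experiments. A common approach is to fit a surrogate to that record and maximize it, so the outcome depends on how the surrogate behaves at untested designs. The IGNITE method of Dao et al. (2024) tries to control this behavior by constraining the sharpness of the surrogate's mean prediction. They report gains for many optimizers and give a bound on population sharpness in terms of empirical sharpness.

Two questions remain. How far can sharpness be reduced while the predictions are kept? And if the population sharpness were known exactly, what would it guarantee about the predictor? Both are answered by the least sharpness among all networks that compute a given function, since a sharpness constraint excludes a function only when it excludes all of its implementations. We study this quantity for ReLU networks with biases. Our contributions are as follows.

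**1.** We bound the gradient norm from below by a partition cost $\Phi_W$. The bound involves the architecture only through the width $W$ of the last hidden layer (Theorem 2).

**2.** We show that the bound is attained up to ten extra units and an arbitrarily small error. Any network with no input mass on a kink and no ties in its predictions can be rewritten to do so, with exactly the same predictions (Theorem 3).

**3.** We show that two hidden layers in total, with $4d+6$ extra units in input dimension $d$ and a wide first layer, already reach the bound. This holds for interpolation of finite data and, if hyperplanes have no mass, for uniform approximation (Theorem 4). One hidden layer does not suffice (Section 5.2).

**4.** We remove the first-order approximation. For every fixed radius, and predictions with a bounded density, we determine the least sharpness over networks of unrestricted depth, including the exact constant in its $1/W$ term (Theorem 5).

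Earlier work is discussed in Section 2.2, and the consequences for IGNITE in Section 5.

## 2 Problem Definition and Related Works

### 2.1 Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be a compact design space and $P$ a Borel probability measure on it. Expectations are taken under $P$. Write $\sigma(t)=\max(t,0)$.

A *network* is a fully connected ReLU network with a linear scalar output and a bias in every unit:
$$g(x;\omega)=b+\sum_{j=1}^W a_j\,\sigma(u_j(x)).\tag{1}$$
The $u_j$ are the pre-activations of the last hidden layer, and we call $W$ the *last width*. The vector $\omega$ lists all weights and biases, including those equal to zero.

Put $h(\omega)=\mathbb E\,g(x;\omega)$. The surrogate sharpness and surrogate gradient norm are
$$\mathcal R(\omega)=\max_{\|\delta\|\le\rho}|h(\omega+\delta)-h(\omega)|,\qquad G(\omega)=\|\nabla h(\omega)\|,$$
with Euclidean norms. When $P$ is the empirical distribution, $\mathcal R$ is the empirical sharpness of Dao et al. When $P$ is the population, it is their generalized sharpness. IGNITE is derived from the program
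$$\text{minimize the training loss subject to }\ \rho\,G(\omega)\le\epsilon,\tag{2}$$
with $P$ empirical.

A network is *regular* if each hidden pre-activation is nonzero $P$-almost surely. Dominated convergence then shows that $h$ is differentiable at $\omega$, with $\nabla h=\mathbb E\nabla_\omega g$. We use $G$ only for regular networks. Our results on $\mathcal R$ need no regularity.

### 2.2 Related Works

Surrogate sharpness adapts the loss sharpness of Foret et al. (2021). The generalization theorem of Dao et al. assumes that $h$ has a positive definite Hessian. This excludes (1), where $h$ is affine in $b$, and we do not use that theorem.

The closest results concern one hidden layer. At an interpolating minimum of half the mean squared error, the top Hessian eigenvalue is at least $G^2$ by Jensen's inequality. Mulayoff et al. (2021) and Nacson et al. (2023) bound that eigenvalue from below by a weighted total variation of the predictor's derivative, and Liang et al. (2025) derive statistical rates from such a bound. Inequality (3) below is their unit-by-unit estimate, applied to the last layer. Nacson et al. also exhibit a function that has a stable implementation with two hidden layers but cannot be stably approximated with one.

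For the trace of the loss Hessian, Wen et al. (2023) construct flattest interpolants that memorize the data with one unit per example, when the inputs are in convex position. Exact formulas for the least loss sharpness are known for deep *linear* networks (Mulayoff and Michaeli, 2020; *Minimal Sharpness of Linear Networks*, 2026). Dinh et al. (2017) use rescaling to make ReLU networks arbitrarily sharp. We use the same symmetry, but reaching our lower bounds requires further constructions. We know of no earlier characterization of the least surrogate sharpness of deep ReLU networks.

## 3 The Cost of a Predictor under a Sharpness Constraint

### 3.1 Last-Layer Cost

For the network (1), let
$$p_j=P(u_j>0),\qquad m_j=\mathbb E\,\sigma(u_j),\qquad S(\omega)=\sum_j|a_j|\,p_jm_j.$$
If the network is regular, the derivatives of $h$ with respect to $b$, $a_j$ and the bias of unit $j$ are $1$, $m_j$ and $a_jp_j$. Hence
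$$G^2\ \ge\ 1+\sum_j\big(m_j^2+a_j^2p_j^2\big)\ \ge\ 1+2S(\omega).\tag{3}$$
A unit is thus charged for its mean contribution times the probability that it is active. This suggests giving each unit its own part of the input space.

### 3.2 Partition Cost

For a bounded Borel function $f$, define
$$\Phi_W(f)=\inf\sum_{j=1}^W P(C_j)\int_{C_j}|f-b|\,dP,\qquad \Lambda(f)=\min_{b\in\mathbb R}\Big(\mathbb E\sqrt{|f-b|}\Big)^2.$$
The infimum is over $b\in\mathbb R$ and disjoint, possibly empty, Borel *cells* $C_1,\dots,C_W$. The cells must cover $\{f\ne b\}$ up to a null set, and each must lie in $\{f>b\}$ or in $\{f<b\}$. We write $\xi_j\in\{\pm1\}$ for the sign of $f-b$ on $C_j$, and $\nu$ for the law of $f(x)$.

We say that $f$ has *no ties* if $\nu$ has no atoms, or if $P$ is uniform on finitely many points at which $f$ takes distinct values.

**Lemma 1.**

(a) *Always $\Phi_W(f)\ge\Lambda(f)/W$.*

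(b) *If $P$ has no atoms, then $W\Phi_W(f)\to\Lambda(f)$ as $W\to\infty$.*

(c) *Let $P$ be uniform on $n$ distinct points with values $z_i=f(x_i)$. Then $\Phi_W(f)$ depends only on the multiset $\{z_i\}$. For $W\ge n$ it equals $n^{-2}\sum_i|z_i-\operatorname{median}(z)|$. If all $z_i\in[0,1]$, it is at most $\lceil n/W\rceil/n$.*

(d) *If $f$ has no ties, the cells may be restricted to preimages of intervals. In particular, $\Phi_W(f)$ depends only on $\nu$.*

The proof is in Appendix A.

## 4 Theoretical Analysis

We now show that the partition cost describes the whole gradient, although (3) ignores most of its coordinates. Two of the results use the following assumptions on the predictor $f$.

**Assumption 1.** The function $f$ has no ties under $P$.

**Assumption 2.** The law $\nu$ of $f(x)$ has a bounded density.

The lower bound needs neither.

**Theorem 2.** *For every $P$, every regular network that computes $f$ with last width at most $W$ satisfies*
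$$G^2\ \ge\ 1+2\Phi_W(f)\ \ge\ 1+2\Lambda(f)/W.$$

The matching construction leaves the predictor, and therefore its maximizers, unchanged.

**Theorem 3.** *Let $f$ be computed by a regular network and satisfy Assumption 1. Let $W\ge1$ and $\zeta>0$. By rescaling the network and adding three hidden layers of widths $1$, $O(W)$ and at most $W+10$, one obtains a regular network that equals $f$ on $\mathcal X$ and satisfies*
$$G^2\le1+2\Phi_W(f)+\zeta.\tag{4}$$

If interpolation or approximation is enough, two hidden layers suffice in total.

**Theorem 4.** *Let $W\ge1$ and $\zeta>0$. In each case below there is a regular network with two hidden layers and last width at most $W+4d+6$ that satisfies (4) and has the stated property.*

(a) *$P$ is uniform on $n$ distinct points, $\mathcal T\subseteq\mathcal X$ is any finite set containing them, and $f:\mathcal T\to\mathbb R$ is arbitrary. The network equals $f$ on $\mathcal T$, and its first hidden layer has $O(|\mathcal T|+d^2)$ units.*

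(b) *$P$ gives zero mass to every affine hyperplane and $f$ is continuous. The network is within $\zeta$ of $f$ everywhere on $\mathcal X$.*

A small gradient need not imply small sharpness at a fixed radius, so the last result requires a different construction.

**Theorem 5.** *Fix $\rho>0$.*

(a) *There is a constant $C_\rho$, depending only on $\rho$, such that for every $P$, every network that computes $f$ with last width at most $W$ satisfies*
$$\mathcal R^2\ \ge\ \rho^2\Big(1+\big(1-C_\rho W^{-1/3}\big)\frac{2\Lambda(f)}W\Big).$$

(b) *Let $f$ be computed by some network and satisfy Assumption 2. Among networks of any depth and any earlier widths that equal $f$ on $\mathcal X$ and have last width at most $W$,*
$$\inf\mathcal R=\rho+\frac{\rho\,\Lambda(f)+o(1)}{W}\qquad(W\to\infty).$$

**Proof Sketch.** Complete proofs are in Appendices A–E. There are three main steps.

**1.** Assign each input to the least frequently active unit that pushes its prediction in the correct direction. This gives $S\ge\Phi_W$ (Appendix A).

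**2.** Add multiples of the zero function $\sigma(\ell)-\sigma(-\ell)-\ell$, with $\ell$ affine, to a few auxiliary units. This changes no prediction, but it moves mean gradient between first-layer units. All of it can be moved to units that are almost zero on the support of $P$, where rescaling makes it negligible. Then (3) is nearly an equality (Appendices B–D).

**3.** At a fixed radius, first compute the prediction at a scale so large that perturbations have almost no effect. Encode it sparsely in many channels, and halve the scale in each subsequent layer. A perturbation of bounded norm can damage only a few channels, which carry little probability (Appendix E).

**Remark.** The leading terms $1$ and $\rho$ come from the output bias and are the same for every predictor. Theorem 3 limits what the rest can certify. If an inequality $\Psi(f)\le G^2$ holds for all regular networks of last width at most $W+10$, then $\Psi(f)\le1+2\Phi_W(f)$ for every $f$ covered by that theorem, however much $f$ oscillates.

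## 5 Examples and Discussion

### 5.1 The Constraint of IGNITE

Consider program (2) on $n$ distinct inputs with labels in $[0,1]$. If $\epsilon<\rho$, no regular network is feasible. Suppose instead that
$$\epsilon^2>\rho^2\big(1+2\lceil n/W\rceil/n\big).$$
Choose any finite set of untested designs and any predictions on them. By Lemma 1(c) and Theorem 4(a), some feasible network fits the labels exactly and makes those predictions. It has two hidden layers and last width at most $W+4d+6$.

Dao et al. use $\rho=0.05$ and $\epsilon=0.1$, so the condition already holds at $W=1$. On a finite design space, with a wide enough first layer, every untested design is therefore the unique maximizer of some exact solution of (2).

A tighter threshold cannot separate true labels from shuffled ones, up to the extra units. Suppose that a regular network of last width $W$ fits the labels with $\rho G<\epsilon$. By Theorems 2 and 4(a), every permutation of the labels is fitted under the same constraint by a network of last width at most $W+4d+6$.

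### 5.2 One Hidden Layer versus Two

Let $P$ be uniform on $[0,1]$. For even $k$, let $f_k$ be the sawtooth with $k$ linear pieces, each running between $0$ and $1$. Every $f_k$ has the uniform law, for which $\Lambda=2/9$.

With one hidden layer, a unit $\sigma(wx+c)$ whose kink lies in $[1/4,3/4]$ has $p_j\ge1/4$ and $m_j\ge|w|/32$. The function $f_k$ has at least $k/2$ kinks there, each with slope jump $2k$. By (3), every regular implementation has
$$G^2\ge1+k^2/64.$$

With two hidden layers, Theorem 4(b) and Lemma 1 give arbitrarily accurate approximations of last width at most $W$ with
$$G^2\le1+\frac{4/9+o(1)}W,$$
uniformly in $k$. Exact implementations do equally well: compose the functions $u_j$ of Appendix C with $f_k$, which gives piecewise linear functions of $x$, and apply Lemma 7. The control of oscillation available with one hidden layer is thus lost with two.

### 5.3 Mini-Batches

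The implementation of IGNITE uses the gradient norm $G_B$ of a mini-batch $B$. The cancellations behind Theorem 4 need not occur within a batch. For a wide last layer, however, a variant of the memorizing networks of Wen et al. (2023) handles all batches at once.

**Proposition 6.** *In the setting of Theorem 4(a), every regular network that equals $f$ on the data and has output bias $b$ satisfies*
$$G_B^2\ge1+\frac2{|B|^2}\sum_{x\in B}|f(x)-b|$$
*for every nonempty subset $B$ of the data. For every $b$ and $\zeta>0$, a single regular network with two hidden layers and last width at most $|\mathcal T|$ equals $f$ on $\mathcal T$ and comes within $\zeta$ of all these bounds.*

**Proof.** Under the uniform distribution on $B$, any unit with $m_j>0$ has $p_j\ge1/|B|$. Also $\sum_j|a_j|m_j\ge\mathbb E|f-b|$. So (3) gives the bound.

For the construction, choose a linear functional $y$ that is injective on $\mathcal T$, and $\eta>0$ less than a third of the least gap between its values $y_i$. For each $x_i\in\mathcal T$ with $c_i=\sqrt{|f(x_i)-b|}>0$, use the last-layer unit
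$$u_i=c_i\big(1-\eta^{-1}\sigma(y-y_i-\eta)-\eta^{-1}\sigma(y_i-\eta-y)\big)$$
with output weight $c_i\operatorname{sign}(f(x_i)-b)$.

At $x_i$, no other last-layer unit is active, and the two units feeding unit $i$ are inactive. All first-layer derivatives therefore vanish there. Multiply the first layer by $s$ and divide its outgoing weights by $s$. As $s\to0$, the derivatives with respect to those weights tend to zero. What remains is $1$ for the output bias and two entries of size $c_i$ belonging to unit $i$. Averaging over $B$ proves the claim. ∎

## 6 Conclusion

We have bounded how far surrogate sharpness can be reduced in ReLU networks, and matched the bounds under the stated assumptions. For atomless inputs and a large last layer, the cost of a predictor is its $L^{1/2}$ distance from a constant, divided by the last width. This cost does not depend on where the high predictions are located. An explanation of IGNITE's empirical gains on deep surrogates must therefore use more than the sharpness constraint, such as weight norms, limits on the earlier layers, mini-batch effects or the training dynamics.

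---

# Proofs of Theoretical Results

## A Proofs of Lemma 1 and Theorem 2

**Part I. Lemma 1.**

(a) Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\sqrt{|f-b|}\le\sum_j\Big(P(C_j)\int_{C_j}|f-b|\,dP\Big)^{1/2}\le\Big(W\sum_jP(C_j)\int_{C_j}|f-b|\,dP\Big)^{1/2}.$$

(b) We allocate cells as in high-resolution quantization (Gray and Neuhoff, 1998). Let $b$ attain $\Lambda(f)$ and fix $\eta>0$. Take $K$ consecutive intervals of length $\eta$, with $b$ an endpoint, whose union contains the range of $f$ in its interior. Let $\pi_i$ be the probability that $f\ne b$ and $f$ lies in interval $i$. Let $M_i\ge\eta$ be the supremum of $|y-b|$ on that interval. Then
$$Z=\sum_i\pi_i\sqrt{M_i}\le\sqrt{\Lambda(f)}+\sqrt\eta.$$
If $Z=0$ there is nothing to prove. Otherwise, for $W>K$, split the $i$th event into
$$W_i=1+\big\lfloor(W-K)\pi_i\sqrt{M_i}/Z\big\rfloor$$
cells of equal mass. This uses at most $W$ cells, and
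$$\text{cost}\le\sum_i\frac{\pi_i^2M_i}{W_i}\le\frac{Z^2}{W-K},\qquad \max_jP(C_j)\le\frac{Z}{(W-K)\sqrt\eta}.\tag{5}$$
Let $W\to\infty$ and then $\eta\to0$, and use (a). For later use, note that if $\nu$ has no atoms, these cells can be obtained by subdividing the intervals.

(c) The cost involves only the sizes of the cells and the values in them. Every cell of positive mass has mass at least $1/n$, so singletons are optimal when $W\ge n$, and the best $b$ is then a median. For the last claim, take $b=0$ and cells of at most $\lceil n/W\rceil$ points.

(d) Let the cells of positive mass in $\{f>b\}$ have masses $p_1\le\dots\le p_k$, and put $\mu_j=\int_{C_j}|f-b|\,dP$. Their cost is
$$p_k\sum_{j\le k}\mu_j-\sum_{j<k}(p_{j+1}-p_j)(\mu_1+\dots+\mu_j).$$
Since there are no ties, we can replace them by preimages of consecutive intervals with the same masses, giving the largest values to cell $1$, the next largest to cell $2$, and so on. The total of the $\mu_j$ is unchanged and no partial sum decreases, so the cost does not increase. The same argument applies to $\{f<b\}$. ∎

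**Part II. Theorem 2.** Let $b$ be the output bias. If $f(x)\ne b$, some unit active at $x$ has an output weight of the same sign as $f(x)-b$. Assign $x$ to such a unit with least $p_j$, breaking ties by index. The resulting cells are admissible and satisfy $P(C_j)\le p_j$. For $x\in C_j$,
$$p_j|f(x)-b|\le\sum_kp_k|a_k|\,\sigma(u_k(x)).$$
Integrating gives $\Phi_W(f)\le S(\omega)$. Now apply (3) and Lemma 1(a). ∎

## B Removing the Gradient of the First Layer

**Lemma 7.** *Let $\omega$ be a regular network with two hidden layers of widths $K$ and $W$. Suppose that either*

(i) *$P$ gives zero mass to every affine hyperplane, or*

(ii) *all first-layer weight vectors are multiples of one vector.*

*For every $\zeta>0$ there is a regular network with two hidden layers, of widths $2K+O(d^2)$ and at most $W+4(d+1)$, that computes the same function on $\mathcal X$ and has $G^2\le1+2S(\omega)+\zeta$.*

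**Proof.** Let $\Omega$ be the support of $P$. Write $\tilde x=(x,1)$ and $L(A)=\operatorname{span}\{\tilde x:x\in A\cap\Omega\}$.

Consider a first-layer unit $\sigma(\ell)$ with outgoing weights $V_j$. Its *in-gradient* is the gradient of $h$ with respect to its incoming weights and bias:
$$\gamma=\sum_ja_jV_j\,\mathbb E\big[\mathbf 1\{u_j>0,\ \ell>0\}\,\tilde x\big]\ \in\ L(\{\ell>0\}).$$
Its *out-gradient* is $o=\big(a_j\mathbb E[\mathbf 1\{u_j>0\}\sigma(\ell)]\big)_j$, so $\|o\|\le\|a\|\max_\Omega\sigma(\ell)$. We have
$$G^2=1+\sum_j(m_j^2+a_j^2p_j^2)+\sum_{\text{first-layer units}}\big(\|\gamma\|^2+\|o\|^2\big).\tag{6}$$
Multiplying $\ell$ by $s>0$ and dividing the $V_j$ by $s$ changes only that unit's term, to $\|\gamma\|^2/s^2+s^2\|o\|^2$. The infimum over $s$ is $2\|\gamma\|\|o\|$. In the same way, we begin by rescaling the last-layer units so that the middle sum in (6) is at most $2S(\omega)+\zeta/4$. Our goal is to make all the products $\|\gamma\|\|o\|$ small, using three devices.

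*Carriers.* Add first-layer units $\sigma(x_i+D)$ for $i\le d$, with $D$ so large that they are positive on $\mathcal X$. Any affine function can now be supplied to a last-layer unit through the carriers and its bias. In particular, we may reverse any first-layer unit, using $\sigma(\ell)=\sigma(-\ell)+\ell$.

*Probes.* For $e\in\Omega$ and $0<r\le1$, let
$$q(x)=r-\sum_{i\le d}\big[\sigma(x_i-e_i-r)+\sigma(e_i-x_i-r)\big],\qquad Q=\{q>0\}.$$
A probe at $e$ consists of two last-layer units with pre-activation $q$ and output weights $r$ and $-r$. It leaves the function unchanged and adds at most $4r^2$ to the middle sum in (6). Its $2d$ new first-layer units have zero in-gradient, because the two contributions cancel.

The probe preserves regularity for all but countably many $r$, since each new pre-activation is strictly monotone in $r$. We always avoid the exceptional values. The set $Q$ is a neighborhood of $e$ that shrinks to $e$. Hence $P(Q)>0$, and $\bar e=\mathbb E[\tilde x\mid Q]$ tends to $\tilde e$ as $r\to0$.

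*Moves.* Suppose that $\ell(x)=\langle w,x\rangle+c$ is positive on $Q$ and that $P(\ell=0)=0$. For $\lambda\in\mathbb R$, add
$$\frac{\lambda}{rP(Q)}\big(\sigma(\ell)-\sigma(-\ell)-\ell\big)$$
to the pre-activation of the probe unit with output weight $r$, creating first-layer units when needed. This expression vanishes on $\mathcal X$, so no activation changes. The in-gradient of $\sigma(\ell)$ changes by $\lambda\bar e$, and that of carrier $i$ changes by $-\lambda w_i\bar e$. No other in-gradient changes, since $\sigma(-\ell)$ is inactive on $Q$.

**Step 1: from the original units to the carriers.** We choose at most $d+1$ points $e\in\Omega$ with the following property: for each original unit $\sigma(\ell_k)$, the vectors $\tilde e$ with $\ell_k(e)>0$ span $L(\{\ell_k>0\})$.

In case (i), take an open region of the first-layer hyperplane arrangement with positive mass, and reverse units so that all are active on it. The part of $\Omega$ in this region lies in no hyperplane, so it contains $d+1$ affinely independent points.

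In case (ii), reverse units so that all weight vectors are nonnegative multiples of one vector. The sets $\{\ell_k>0\}$ are then nested. Choose points giving a basis for the smallest space $L(\{\ell_k>0\})$, and extend the basis along the chain.

Place probes at the chosen points. Take their radius so small that they add at most $\zeta/4$ to the middle sum, and that each $Q$ lies in every set $\{\ell_k>0\}$ containing its center. The corresponding vectors $\bar e$ then lie in $L(\{\ell_k>0\})$, and for small radius they still span it. Moves can therefore make every original in-gradient zero. Only the carriers now have nonzero in-gradients, say $\Gamma_1,\dots,\Gamma_d\in L(\mathcal X)$.

**Step 2: from the carriers to nearly silent units.** A compact convex set in $\mathbb R^d$ is the closed convex hull of its exposed points (Straszewicz's theorem; Rockafellar, 1970, Section 18). Exposed points of the convex hull of $\Omega$ belong to $\Omega$. So there are at most $d+1$ points $e\in\Omega$ whose vectors $\tilde e$ form a basis of $L(\mathcal X)$, and vectors $w_e$ with $\langle w_e,x-e\rangle<0$ on $\Omega\setminus\{e\}$.

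Place new probes at these points. For all sufficiently small radii, we can write $\Gamma_i=\sum_e\lambda_{ie}\bar e$ with coefficients bounded independently of the radius.

Given $\eta>0$, define
$$\ell_{0e}(x)=\eta'+M\langle w_e,x-e\rangle,\qquad \ell_{ie}(x)=\ell_{0e}(x)+x_i-e_i\quad(1\le i\le d).$$
For large $M$, all these functions are at most $2\eta$ on $\Omega$, for every $\eta'\in(0,\eta]$. This is immediate where $\|x-e\|<\eta$, and on the rest of $\Omega$ the inner product is bounded away from zero by compactness. Choose $\eta'$ so that their zero sets have no mass. Then choose the radius so small that they are positive on the probe region of $e$, and that the new probes add at most $\zeta/4$ to the middle sum.

For each $i\ge1$ and each $e$, make the moves $(\ell_{ie},\lambda_{ie})$ and $(\ell_{0e},-\lambda_{ie})$ at the probe of $e$. Their combined effect on the carriers is to subtract $\lambda_{ie}\bar e$ from $\Gamma_i$. All carriers thus end with zero in-gradient.

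**Step 3: rescaling.** The only nonzero in-gradients now belong to the at most $(d+1)^2$ units $\sigma(\ell_{ie})$, $0\le i\le d$. These in-gradients and $\|a\|$ are bounded independently of $\eta$, while the out-gradients of these units have norm at most $2\eta\|a\|$. Hence $\sum\|\gamma\|\|o\|=O(\eta)$. For small $\eta$, rescaling the first layer makes the last sum in (6) at most $\zeta/4$.

We used at most $2(d+1)$ probes, one reversed copy of each original unit, and $O(d^2)$ other first-layer units. This gives the stated widths. ∎

## C Proof of Theorem 3

We use the following form of the rescaling symmetry.

**Lemma 8.** *Let $F(x;\theta)$ be the vector of final pre-activations of a stack of $L$ ReLU layers, and let $s\ge1$. Obtain $\theta_s$ by multiplying every weight by $s$ and the biases of layer $l$ by $s^l$. For every $\delta$ there is $\delta'$, with $\|\delta'\|\le\|\delta\|/s$, such that $F(\cdot\,;\theta_s+\delta)=s^LF(\cdot\,;\theta+\delta')$.*

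**Proof.** Divide the weight entries of $\delta$ by $s$ and its bias entries in layer $l$ by $s^l$. The identity follows by induction on the layers from $\sigma(st)=s\sigma(t)$. ∎

**Part I. Computing the identity.** Let $\mathcal Y$ be a compact interval containing $f(\mathcal X)$ in its interior. By Lemma 1(d), there are cut points $t_0<\dots<t_{W'}$ with $W'\le W+2$ such that $\mathcal Y\subset(t_0,t_{W'})$, one cut point is $b$, no cut point is an atom of $\nu$, and the intervals $I_j=(t_{j-1},t_j)$ satisfy
$$\sum_j\nu(I_j)\int_{I_j}|y-b|\,d\nu<\Phi_W(f)+\zeta/4.\tag{7}$$
One extra interval is needed if one side of $b$ has no cell. The other is needed if $b$ is initially an atom, in which case we give that atom its own interval and lower $b$ slightly.

For small $\eta>0$, define a continuous piecewise linear function $u_j$ as follows. It equals $|y-b|$ on $[t_{j-1}+\eta,t_j-\eta]$, is affine on each side of that interval, and vanishes at $t_{j-1}-\eta$ and $t_j+\eta$. Then
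$$b+\sum_j\xi_j\,\sigma(u_j(y))=y\qquad(y\in\mathcal Y),$$
because both sides agree at the points $t_j\pm\eta$ inside $(t_0,t_{W'})$ and are affine between consecutive ones.

Each $u_j$ has at most two breakpoints, so this is a network with hidden widths $O(W)$ and $W'$. We call it the *head*. It is regular under $\nu$ for small $\eta$. By bounded convergence, its cost $S$ tends to the left side of (7) as $\eta\to0$. Fix $\eta$ so that $S\le\Phi_W(f)+\zeta/4$.

**Part II. Attaching the head.** Let the given network have $L$ affine layers and gradient norm $G_0$. Replace its output by the hidden unit $\sigma(f+D)$, with $D$ so large that $f+D>0$ on $\mathcal X$. Apply Lemma 8 with $G_0^2/s^2\le\zeta/4$. The new unit outputs $y'=s^L(f+D)$.

Express the head in the variable $y'$, which does not change $S$. Apply Lemma 7(ii) to it, with $d=1$ and the law of $y'$. The new head has last width at most $W'+8\le W+10$, and its parameters contribute at most $1+2S+\zeta/4$ to $G^2$.

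The head computes $y'\mapsto s^{-L}y'-D$ on a neighborhood of the range of $y'$. By Lemma 8, the remaining parameters contribute at most $G_0^2/s^2$. The combined network is regular, equals $f$ on $\mathcal X$, and satisfies (4). ∎

## D Proof of Theorem 4

Choose $b$ and cells of cost less than $\Phi_W(f)+\zeta/4$. Add two null cells, one of each sign, so that the cells cover $\{f\ne b\}$ exactly. In each case we build a regular network $b+\sum_j\xi_j\sigma(u_j)$ with two hidden layers, last width at most $W+2$, and $S\le\Phi_W(f)+\zeta/4$. Lemma 7, with error $\zeta/2$, then gives the theorem.

(a) Choose a linear functional $y$ that is injective on $\mathcal T$. Use first-layer units $\sigma(y-\theta)$, with one threshold $\theta$ strictly between each pair of consecutive values of $y$. Together with constants, they span all functions on $\mathcal T$, since the evaluation matrix is triangular with nonzero diagonal. Let $u_j$ equal $|f-b|$ on $C_j$ and $-1$ on the rest of $\mathcal T$. The network is regular, equals $f$ on $\mathcal T$, and has $S$ equal to the cost of the cells. Case (ii) of Lemma 7 applies.

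(b) By outer regularity of $P$, enlarge each cell to a relatively open set $U_j\subseteq\{\xi_j(f-b)>0\}$ such that
$$\sum_jP(U_j)\int_{U_j}|f-b|\,dP\le\Phi_W(f)+\zeta/4.$$
Take a continuous partition of unity $(\chi_j)$ on $\{f\ne b\}$ subordinate to these sets. Put $\varphi_j=\chi_j|f-b|$, extended by zero. Each $\varphi_j$ is continuous on $\mathcal X$, and $f=b+\sum_j\xi_j\varphi_j$.

ReLU networks with one hidden layer are uniformly dense in the continuous functions on $\mathcal X$ (Leshno et al., 1993). Choose such networks $u_j$ with $\varphi_j-2\eta<u_j<\varphi_j-\eta$. Absorb constant units into the biases, and shift the biases slightly so that $P(u_j=0)=0$. Then
$$\varphi_j-2\eta\le\sigma(u_j)\le\varphi_j.$$
The resulting network is regular and is within $2\eta(W+2)\le\zeta$ of $f$ for small $\eta$. It has the required cost, because $\sigma(u_j)\le|f-b|\mathbf 1_{U_j}$. Case (i) of Lemma 7 applies. ∎

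## E Proof of Theorem 5

**Part I. The lower bound.** Put $\Delta=\mathcal R^2/\rho^2-1$. Since $h$ is linear in $(b,a)$, perturbing only these parameters gives $\sum_jm_j^2\le\Delta$.

Raising the bias of unit $j$ by $\beta\ge0$ raises $m_j$ by at least $\beta p_j$. Raising $b$ together with the biases of the units with $a_j>0$ therefore gives $\sum_{a_j>0}a_j^2p_j^2\le\Delta$. Lowering $b$ and raising the biases of the units with $a_j<0$ gives the same bound for them. Thus
$$\sum_jm_j^2\le\Delta,\qquad\sum_ja_j^2p_j^2\le2\Delta.\tag{8}$$

Let $\kappa=W^{-1/3}$. We may assume $\rho\kappa\le1/2$, since otherwise the claim follows from $\Delta\ge0$ once $C_\rho\ge2\rho$. Call unit $j$ *light* if $p_j\le\kappa$, and set
$$q_j=P(u_j>\rho|a_j|p_j),\qquad A=\sum_{j\text{ light}}(m_j^2+a_j^2q_j^2),\qquad t=\frac{\rho}{\sqrt{1+A}}.$$
Add $t$ to $b$. For each light unit, add $tm_j$ to $a_j$ and $\beta_j=ta_jq_j$ to its bias. This perturbation has norm $\rho$.

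Let $m_j'=\mathbb E\sigma(u_j+\beta_j)$. Since $|\beta_j|\le\rho|a_j|p_j$, the activation changes by exactly $\beta_j$ on the event defining $q_j$. It never changes in the opposite direction. Hence
$$a_j(m_j'-m_j)\ge ta_j^2q_j^2,\qquad m_j'\ge m_j-|\beta_j|p_j\ge m_j-\rho\kappa|a_j|q_j.$$
The contribution of unit $j$ to $h$ therefore increases by
$$a_j(m_j'-m_j)+tm_jm_j'\ \ge\ t\,(1-\rho\kappa/2)(m_j^2+a_j^2q_j^2).$$
So $\mathcal R\ge t(1+A-\rho\kappa A/2)$. Squaring gives $A\le\Delta/(1-\rho\kappa)$.

Now write
$$|f-b|\le\sum_j|a_j|\sigma(u_j)=\sum_{j\text{ light}}|a_j|\sigma(u_j)\mathbf 1\{u_j>\rho|a_j|p_j\}+Y,$$
where $Y\ge0$ collects the remaining terms. By (8) and Cauchy–Schwarz,
$$\mathbb EY\le\rho\sum_ja_j^2p_j^2+\kappa^{-1}\sum_j|a_j|p_jm_j\le\big(2\rho+\sqrt2/\kappa\big)\Delta.$$
Subadditivity of the square root and Cauchy–Schwarz then give
$$\sqrt{\Lambda(f)}\le\sum_{j\text{ light}}\sqrt{|a_j|m_jq_j}+\sqrt{\mathbb EY}\le\sqrt{WA/2}+\sqrt{\mathbb EY}\le\sqrt{W\Delta/2}\,\big(1+O_\rho(W^{-1/3})\big).$$
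This proves (a).

**Part II. The construction.** Fix cut points $t_0<\dots<t_W$, one of which is $b$, with $f(\mathcal X)\subset(t_0,t_W)$. For the intervals $I_j$ between them, we now write
$$p_j=\nu(I_j),\qquad\mu_j=\int_{I_j}|y-b|\,d\nu,\qquad p=\max_jp_j.$$
We will show that whenever $\rho p<1$,
$$\inf\mathcal R\le\rho+\frac{\rho\sum_jp_j\mu_j}{1-\rho p}.\tag{9}$$
Applying (9) to the partitions in (5), and combining with (a), proves (b).

Let $N\to\infty$ with $f$, $\rho$ and the intervals fixed. All estimates below are uniform in the input and in perturbations of norm at most $\rho$.

Split each $I_j$ into $N$ equal *bins*, and number all bins from left to right. Each bin owns two *nodes*, placed at distance $N^{-2}$ inside its endpoints. Two nodes are *far* if their bin numbers differ by at least $2$. For a node $\theta$ with neighbors $\theta^-<\theta<\theta^+$, using $t_0$ and $t_W$ at the ends, define the hat function
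$$H_\theta(y)=\sigma\Big(1-\frac{\sigma(y-\theta)}{\theta^+-\theta}-\frac{\sigma(\theta-y)}{\theta-\theta^-}\Big).$$
For large $N$ and $y\in f(\mathcal X)$, at most two consecutive hats are nonzero, and
$$\sum_\theta H_\theta(y)=1,\qquad\sum_\theta(\theta-b)H_\theta(y)=y-b.\tag{10}$$
The network has three stages.

*Encoder.* Extend the given network to compute the vector $H=(H_\theta(f(x)))_\theta$. Its depth is independent of $N$, and its widths and parameters are polynomially bounded in $N$. Its final pre-activations are therefore Lipschitz in the parameters, on a unit ball around them, with a constant polynomial in $N$. Apply Lemma 8 with a large enough power of $N$. The encoder then outputs $s_0H$, with $s_0$ polynomial in $N$. Any perturbation of norm at most $\rho$ changes its final pre-activations, divided by $s_0$, by at most $N^{-3}$.

*Attenuation.* Add $T$ layers, each with one unit per node and zero biases. Unit $\theta$ has weight $1/2$ from unit $\theta$ of the preceding layer, weight $-N/2$ from the far units, and weight zero from the others. Active nodes are never far from each other, so layer $l$ outputs $s_lH$ with $s_l=2^{-l}s_0$. Choose $T=O(\log N)$ so that $\tau=s_T$ lies in $[1/\log N,2/\log N]$.

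*Readout.* Let $v^l$ denote the output of layer $l$ divided by $s_l$, with $l=0$ for the encoder. Put $c_j=\sqrt{p_j/\mu_j}$, or $c_j=1$ if $p_j=0$. Let $F_j$ be the set of nodes that are far from every node in $I_j$. The last hidden layer has pre-activations
$$u_j=c_j\sum_{\theta\in I_j}|\theta-b|\,v^T_\theta-N\sum_{\theta\in F_j}v^T_\theta.$$
The output weights are $a_j=\xi_j/c_j$ and the output bias is $b$. Without perturbation, the two sums are never both nonzero. By (10), the network computes $f$ exactly.

**Part III. The effect of a perturbation.** Fix $\|\delta\|\le\rho$, and let $v^l$ now denote the perturbed values. Let $r^l_\theta$ be the norm of the perturbation of the incoming weights and bias of unit $\theta$ in attenuation layer $l$. With $Z_l=2\|v^l\|+1/\tau$, we have
$$v^l_\theta=\sigma\Big(v^{l-1}_\theta-N\sum_{\theta'\text{ far from }\theta}v^{l-1}_{\theta'}+e^l_\theta\Big),\qquad|e^l_\theta|\le r^l_\theta Z_{l-1}.\tag{11}$$

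*A bound for all inputs.* Since $0\le v^l_\theta\le v^{l-1}_\theta+|e^l_\theta|$, we get $Z_l\le(1+2\|r^l\|)Z_{l-1}$. Moreover $\|v^0\|\le2$ and $\sum_l\|r^l\|\le\rho\sqrt T$. Therefore
$$Z_l\le Z:=(4+1/\tau)\,e^{2\rho\sqrt T}=N^{o(1)}.$$
There are $O(N)$ nodes, so $\|v^T\|_1\le N^{1/2+o(1)}$. The inhibitory term can only lower $\sigma(u_j)$. Hence the perturbed output has absolute value at most $N^{1/2+o(1)}$ at every input.

*Most inputs are good.* Put $E_\theta=Z\sum_lr^l_\theta$, which does not depend on the input. Then $\sum_\theta E_\theta^2\le Z^2T\rho^2=N^{o(1)}$. Call a bin *damaged* if it owns a node with $E_\theta>N^{-1/8}$. At most $N^{1/4+o(1)}$ bins are damaged.

Call $x$ *good* if, for some bin $k$:

- the value $y=f(x)$ lies between the two nodes of bin $k$, at distance at least $N^{-2}$ from both;
- bins $k-1$, $k$ and $k+1$ are undamaged and lie in one interval $I_j$.

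By Assumption 2, each bin has mass $O(1/N)$, and the margins excluded by the first condition have total mass $O(1/N)$. So the inputs that are not good have probability at most $N^{-3/4+o(1)}$. They contribute at most $N^{-1/4+o(1)}$ to the change in $h$.

*Good inputs are transmitted accurately.* Fix a good input in bin $k$. We claim that $v^l$ vanishes outside bins $k-1,k,k+1$, and that for the nodes of those bins
$$|v^l_\theta-H_\theta(y)|\le N^{-3}+Z\sum_{l'\le l}r^{l'}_\theta.\tag{12}$$
For $l=0$, note that the hats outside bin $k$ have slopes of size $\Omega(N)$ and supports at distance at least $N^{-2}$ from $y$. Their pre-activations are at most $-\Omega(1/N)$, so they remain zero. The hats of bin $k$ change by at most $N^{-3}$.

Suppose the claim holds for $l-1$, and apply (11) to three kinds of node.

- The two nodes of bin $k$ have total value at least $1/2$. Every node outside the three bins therefore receives inhibition at least $N/2>\rho Z$ and stays zero.
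- The nodes of bin $k$ receive no inhibition, so they change by at most $|e^l_\theta|$.
- The nodes of bins $k\pm1$ have $H_\theta(y)=0$ and satisfy $0\le v^l_\theta\le v^{l-1}_\theta+|e^l_\theta|$.

This proves the claim. In particular, $\|v^T-H\|_1=O(N^{-1/8})$.

*The last layer.* Let $\beta_0$, $\alpha_j$ and $\beta_j$ be the perturbations of $b$, $a_j$ and the bias of last-layer unit $j$. At a good input, perturbing the incoming weights of a last-layer unit changes its pre-activation by at most $\rho\tau\|v^T\|=o(1)$.

If $y\in I_j$, every other last-layer unit receives no excitation and inhibition at least $N/2$, so it is inactive. Unit $j$ receives no inhibition. The perturbed output is thus
$$b+\beta_0+(a_j+\alpha_j)\,\sigma\big(c_j|y-b|+\beta_j\big)+o(1).$$
Subtract $y=b+a_jc_j|y-b|$, integrate, and add the contribution of the other inputs. This gives
$$|h(\omega+\delta)-h(\omega)|\le|\beta_0|+\sum_j\Big(|\alpha_j|c_j\mu_j+|\beta_j|\frac{p_j}{c_j}+p_j|\alpha_j\beta_j|\Big)+o(1).$$
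Let $r^2=\sum_{j\ge1}(\alpha_j^2+\beta_j^2)$. Then $|\beta_0|\le\sqrt{\rho^2-r^2}\le\rho-r^2/(2\rho)$. Since $c_j\mu_j=p_j/c_j=\sqrt{p_j\mu_j}$, the right side is at most
$$\rho+r\Big(2\sum_jp_j\mu_j\Big)^{1/2}-\frac{r^2}{2}\Big(\frac1\rho-p\Big)+o(1).$$
Maximizing over $r$ and letting $N\to\infty$ proves (9). ∎

## F Limitation

The results are for ReLU activations with biases and Euclidean perturbations. The constructions use very large and very small weights, and we do not claim that training produces them. Theorems 3 and 4 leave gaps of $10$ and $4d+6$ units in the last width. Theorem 5(b) lets the depth and the earlier widths grow, and its density assumption excludes empirical distributions. The least sharpness at a fixed radius and a fixed depth remains open, as does the least mini-batch penalty when the last layer has fewer units than there are examples.
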